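# The Query Complexity of Gomory–Hu Trees for Monotone Consistent Clustering Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queyranne's algorithm finds an optimal 2-clustering of $n$ objects with $O(n^3)$ oracle queries for every criterion that is symmetric, monotone and consistent in the sense of Rizzi. We show that, over this whole class, requiring two given objects to be separated makes the problem exponentially harder. Every randomized algorithm needs $\Omega(1.576^n)$ queries, whatever approximation factor it is allowed, and $O(1.6^n)$ queries suffice if computation is unrestricted. Every criterion in the class has a Gomory–Hu tree, and both bounds also hold for finding one. Finally, splitting $n$ random variables into three clusters so as to minimize the largest pairwise mutual information takes $\Omega(2^n/\sqrt n)$ entropy queries, for odd $n$ and unrestricted finite alphabets.

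---

Narasimhan and Bilmes [15] proposed Queyranne's algorithm [16] as a single method for many clustering criteria. It finds an optimal 2-clustering for the graph-cut, feature-similarity, minimum description length (MDL) and single-linkage criteria. The last of these is not submodular. What the four have in common is a pair of order axioms, monotonicity and consistency, which Rizzi [17] proved sufficient for the algorithm.

Two further results of [15] are proved only for parts of Rizzi's class. For symmetric submodular criteria, a Gomory–Hu tree is built from minimum cuts between prescribed pairs of objects. For single linkage, the strongest link between two of $k$ clusters is minimized exactly, for every $k$. Both problems make sense throughout the class, and their solutions depend only on the order of the criterion's values. It is therefore natural to expect Rizzi's axioms to suffice for them too.

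We show that the axioms do not give efficient algorithms for either problem. A Gomory–Hu tree always exists (Proposition 6). However, finding a minimum cut between one prescribed pair takes $\Omega(1.576^n)$ queries in the worst case (Proposition 9), and so does certifying that a given cut is minimum. The base cannot be raised much: $O(1.6^n)$ queries are enough to find the entire tree (Proposition 15). The only earlier bounds we know for this problem are exhaustive search, with $2^{n-2}$ queries, and the polynomial lower bounds inherited from submodular minimization, such as those of [9]. The single-linkage result fails to extend already for three clusters, even when links are measured by mutual information (Proposition 17).

The hard criteria for the cut problem use the fact that Rizzi's consistency axiom is an implication and not an equivalence. We prove no such bound for the smaller class in which the converse implication also holds.

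## 1 Background and Notation

Let $S$ be a set of $n$ objects. We write $A+s$ for $A\cup\{s\}$. A *cut* is a partition of $S$ into two nonempty sides, and we name it by either side.

### 1.1 Monotone Consistent Criteria

**Definition 1.** *A* Rizzi map *assigns a real number $d(P,Q)=d(Q,P)$ to every two disjoint nonempty subsets of $S$, in such a way that for all pairwise disjoint nonempty $P,Q,W$:*

1. *(monotonicity) $d(P,Q)\le d(P,Q\cup W)$;*
2. *(consistency) if $d(P,W)\ge d(Q,W)$, then $d(P,W\cup Q)\ge d(Q,W\cup P)$.*

*The value of a cut $X$ is $f(X)=d(X,S\setminus X)$.*

One example is the total weight of the edges between $P$ and $Q$ in a nonnegatively weighted graph. Another is $F(P)+F(Q)-F(P\cup Q)$ for a submodular $F$, which is the mutual information $I(P;Q)$ when $F$ is entropy. Single linkage corresponds to the negative of the smallest distance between $P$ and $Q$. Applying a strictly increasing function to the values of a Rizzi map gives another Rizzi map.

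**Problem 1 (Separation).** *Given a Rizzi map $d$ and distinct $s,t\in S$, find a cut of minimum value that separates $s$ from $t$.*

A solution is called a *minimum $s$–$t$ cut*. A *query* returns $d(P,Q)$ for one pair of disjoint nonempty sets, which need not cover $S$. Query counts are worst-case.

### 1.2 The general setup

Fix the *terminals* $s$ and $t$. Let $V=S\setminus\{s,t\}$ and $N=n-2$. Problem 1 asks for a minimizer of $\varphi(Z)=f(Z+s)$ over $Z\subseteq V$.

A *test* is an ordered partition $\pi=(A,B,C)$ of $V$ in which $C$ is nonempty and $A,B$ may be empty. The test *favors $s$* if $d(A+s,C)\ge d(B+t,C)$, and it *favors $t$* otherwise. With it we associate two disjoint families,

$$\mathrm{Out}(\pi)=\{Z: A\subseteq Z\subseteq A\cup B\},\qquad \mathrm{In}(\pi)=\{Z: C\subseteq Z\subseteq A\cup C\}.$$

**Lemma 2.** *If $\pi$ favors $s$, then $\varphi(Z\cup C)\le\varphi(Z)$ for all $Z\in\mathrm{Out}(\pi)$. If $\pi$ favors $t$, then $\varphi(Z\setminus C)\le\varphi(Z)$ for all $Z\in\mathrm{In}(\pi)$.*

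*Proof.* In the first case put $Z'=V\setminus(Z\cup C)\subseteq B$. Monotonicity gives

$$d(Z+s,C)\ge d(A+s,C)\ge d(B+t,C)\ge d(Z'+t,C).$$

By consistency, $f(Z+s)\ge f(Z'+t)=\varphi(Z\cup C)$. The second case follows by exchanging $s$ with $t$, exchanging $A$ with $B$, and complementing $Z$. □

Both of our bounds for Problem 1 come from asking how many candidate solutions one test can place in both of its families.

## 2 Gomory–Hu Trees for Rizzi Maps

Deleting an edge from a tree on $S$ defines a cut. The tree is a *Gomory–Hu tree* if, for all distinct $u,v$, some edge of the $u$–$v$ path defines a minimum $u$–$v$ cut. Such trees exist for graphs [8] and for symmetric submodular functions [6].

In place of submodularity we use Lemma 3, a weak ordinal form of it related to the conditions of Milgrom and Shannon [14]. Given this lemma, existence can also be derived from the splinter lemma of Elbracht, Kneip and Teegen [3]. We give a direct uncrossing argument in the same spirit, because we need to count queries.

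The *corners* of two cuts are the four intersections of a side of one with a side of the other. The cuts *cross* if all four corners are nonempty. Two corners are *opposite* if they are on different sides of both cuts. A family of cuts is *cross-free* if no two members cross. Such a family has at most $2n$ members.

**Lemma 3.** *If $K,K'$ are opposite corners of crossing cuts $X,Y$, then $f(K)\le f(X)$ or $f(K')\le f(Y)$.*

*Proof.* Name the sides so that $K=X\cap Y$, and put $W=X\setminus Y$. Suppose that $d(K',W)\ge d(K,W)$. Since $K'\subseteq S\setminus X$, we have $d(S\setminus X,W)\ge d(K,W)$, and consistency gives $f(X)\ge f(K)$. Otherwise $d(Y,W)\ge d(K,W)>d(K',W)$, and consistency gives $f(Y)\ge f(K')$. □

The next fact is standard.

**Lemma 4.** *If $X$ and $Y$ cross and $Z$ crosses neither, then $Z$ crosses none of their corners.*

*Proof.* Some side of $Z$ lies in a side of $X$, and some side of $Z$ lies in a side of $Y$. If these were different sides of $Z$, then a corner of $X$ and $Y$ would be empty. So one side of $Z$ lies inside a single corner. □

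**Lemma 5.** *Let a cross-free family $\mathcal N$ and a minimum $x$–$y$ cut be given. With $O(n^2)$ queries we can find a cross-free family that contains a minimum $x$–$y$ cut, and that contains a minimum $u$–$v$ cut whenever $\mathcal N$ does.*

*Proof.* Let $X$ be the given cut. Suppose that some $Y\in\mathcal N$ crosses $X$, and that the corner containing $x$ or the corner containing $y$ has value at most $f(X)$. Replace $X$ by that corner, which is again a minimum $x$–$y$ cut. By Lemma 4, fewer members of $\mathcal N$ now cross $X$. After $O(n^2)$ queries no further replacement is possible. Name the sides so that $x\in X$.

For each $Y\in\mathcal N$ that crosses $X$, let $Y_x$ be the side of $Y$ that avoids $x$, and let $Y_y$ be the side that avoids $y$. Put

$$Y'=Y_y\cap X,\qquad Y''=Y_x\setminus X.$$

These corners are opposite to those containing $y$ and $x$ respectively. Lemma 3 therefore gives $f(Y'),f(Y'')\le f(Y)$. Replace every such $Y$ by $Y'$ and $Y''$, and add $X$.

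We check that the new family is cross-free. Any two of the sets $Y_y$ are nested or disjoint, since they do not cross and both avoid $y$. So the same is true of the sets $Y'$, and likewise of the sets $Y''$. The former lie inside $X$ and the latter outside it. The unchanged members cross none of the new cuts, by Lemma 4.

Now let a replaced cut $Y$ be a minimum $u$–$v$ cut. If $u,v\in X$, then $Y'$ separates them. If $u,v\notin X$, then $Y''$ does. Suppose that $u\in X$ and $v\notin X$. If $u\in Y_y$ or $v\in Y_x$, then again $Y'$ or $Y''$ separates them. In the remaining case, $Y$ puts $u$ with $y$ and $v$ with $x$. It therefore separates $x$ from $y$, so $f(X)\le f(Y)$ and $X$ is a minimum $u$–$v$ cut. □

**Proposition 6.** *Every Rizzi map has a Gomory–Hu tree. One can be found by solving Problem 1 for all pairs and making $O(n^4)$ further queries.*

*Proof.* Repeated use of Lemma 5 gives a cross-free family containing a minimum cut for every pair. Scan it in nondecreasing order of value. Keep a cut if it splits some cell of the partition generated by the cuts kept so far.

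We maintain a tree on the cells whose edges define exactly the kept cuts. Suppose that a new cut splits the cell $Q$. Each branch of the tree at $Q$ is a side of a kept cut whose other side contains $Q$. The new cut does not cross that cut, so it does not split the branch. Replace $Q$ by its two parts, join them by an edge, and attach each branch to the part on its own side.

For any two objects, the first cut in the scan that separates them is kept, and it is a minimum cut for them. Hence the final cells are singletons, and the final tree is a Gomory–Hu tree. □

## 3 An Exponential Lower Bound

We start from a graph in which all $s$–$t$ cuts have the same value and every test is a tie. We then break the ties in a way that allows one hidden cut to be made cheaper.

### 3.1 Construction of the hard criteria

Write $V=\{v_1,\dots,v_N\}$. Take the graph with an edge $st$ of weight $1$ and edges $sv_i$, $tv_i$ of weight $3^i$ each. Let $w(P,Q)$ be the weight of the edges between $P$ and $Q$. Then

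$$w(P,W\cup Q)-w(Q,W\cup P)=w(P,W)-w(Q,W). \tag{1}$$

A *rule* is a function $g$ from tests to $\{0,1\}$ that does not decrease when an element moves from $B$ to $A$. Given a rule, define $\eta$ on unordered pairs of disjoint nonempty sets by

$$\eta(A+s,C)=g(A,B,C),\qquad \eta(B+t,C)=1-g(A,B,C)$$

for every test $(A,B,C)$, and by $\eta=0$ on all other pairs. Put $d_g=4w+\eta$. Under $d_g$, every $s$–$t$ cut has the value $\lambda=4(1+\sum_i3^i)$.

For $R\subseteq V$, let

$$g_R(\pi)=\begin{cases}1&\text{if }R\in\mathrm{In}(\pi),\\ 0&\text{if }R\in\mathrm{Out}(\pi),\\ g(\pi)&\text{otherwise.}\end{cases}$$

Moving an element from $B$ to $A$ enlarges $\mathrm{In}(\pi)$ and shrinks $\mathrm{Out}(\pi)$, so $g_R$ is a rule. Define $d_{g,R}$ in the same way as $d_{g_R}$, with one exception:

$$\eta\big(R+s,\ (V\setminus R)+t\big)=-1.$$

Under $d_{g,R}$, the cut $R+s$ has value $\lambda-1$, and it is the only minimum $s$–$t$ cut.

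**Lemma 7.** *For every rule $g$ and every $R\subseteq V$, both $d_g$ and $d_{g,R}$ are Rizzi maps.*

*Proof.* Let $d$ be either map. Since $w$ is integral and $|\eta|\le1$, a strict inequality between two values of $w$ implies the same strict inequality for $d$.

For monotonicity, add one element to one side of a pair. We may assume that $w$ does not change. Each terminal is adjacent to every other object, so the new element is not a terminal and the opposite side contains none. If the enlarged side contains exactly one terminal, then $\eta$ does not decrease, by the definition of a rule. Otherwise $\eta$ is zero before and after.

For consistency, suppose that $d(P,W)\ge d(Q,W)$. Then $w(P,W)\ge w(Q,W)$, and if this is strict we are done by (1). So assume equality. We must show that

$$\eta(P,W\cup Q)\ge\eta(Q,W\cup P). \tag{2}$$

The edges between $P$ and $W$ and the edges between $Q$ and $W$ form two disjoint sets of equal weight. Comparing base-3 digits leaves two cases.

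1. Both edge sets are empty. Then $P\cup Q\cup W$ contains no terminal, and both sides of (2) are zero.

2. For some $i$, one set contains $sv_i$ and the other contains $tv_i$. Then $v_i\in W$, and each of $P,Q$ contains one terminal. Both pairs in (2) separate the terminals, so (2) can fail only if $d=d_{g,R}$ and $\{P,W\cup Q\}$ is the exceptional pair.

   If $P=R+s$, write $Q=B+t$. Then $R\in\mathrm{Out}(R,B,W)$, so $g_R(R,B,W)=0$. If $P=(V\setminus R)+t$, write $Q=A+s$. Then $R\in\mathrm{In}(A,V\setminus R,W)$, so $g_R(A,V\setminus R,W)=1$. Either way $\eta(P,W)=0$ and $\eta(Q,W)=1$, contrary to $d(P,W)\ge d(Q,W)$. □

### 3.2 Counting queries

Put $\beta=0.6557$ and $\gamma=0.9205$.

**Lemma 8.** *Let $\mathcal R$ be the family of $r$-element subsets of $V$. Every test $\pi$ satisfies*

$$\min\{|\mathcal R\cap\mathrm{In}(\pi)|,\ |\mathcal R\cap\mathrm{Out}(\pi)|\}\le\beta^{-r}\gamma^{-(N-r)}.$$

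*Proof.* We may assume that both counts are positive. Put $c=|C|$, $x=r-c$, $y=N-r-c$, $i=|A|-x$ and $j=r-|A|$. Then $i+j=c$, and the two counts are $\binom{x+i}{i}$ and $\binom{y+j}{j}$. For $0<\sigma<1$, the binomial theorem gives

$$\binom{x+i}{i}\le\sigma^{-i}(1-\sigma)^{-x},\qquad \binom{y+j}{j}\le\sigma^{-2j}(1-\sigma^2)^{-y}.$$

The cube of the smaller count is therefore at most

$$\binom{x+i}{i}^2\binom{y+j}{j}\le(1-\sigma)^{-2r}(1-\sigma^2)^{-(N-r)}\left[\frac{(1-\sigma)^2(1-\sigma^2)}{\sigma^2}\right]^c .$$

Take $\sigma=0.469$. Then $(1-\sigma)^2=0.281961>\beta^3$ and $1-\sigma^2=0.780039>\gamma^3$. The product $0.281961\cdot0.780039$ is less than $\sigma^2=0.219961$, so the bracket is less than $1$. □

**Proposition 9.** *Let $\rho\ge1$ be arbitrary, possibly depending on $n$. Suppose that a randomized algorithm, given any positive Rizzi map on $n$ objects, returns with probability at least $1/2$ an $s$–$t$ cut of value at most $\rho$ times the minimum. Then it makes $\Omega(1.576^n)$ queries.*

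*Proof.* By the binomial theorem there is an $r$ with

$$\binom Nr\beta^r\gamma^{N-r}\ge\frac{1.5762^N}{N+1}. \tag{3}$$

Let $\mathcal R$ be the family of $r$-element subsets of $V$, and put $M=\beta^{-r}\gamma^{-(N-r)}\ge1$. Set $g(\pi)=1$ exactly when $|\mathcal R\cap\mathrm{In}(\pi)|>|\mathcal R\cap\mathrm{Out}(\pi)|$. This is a rule, for the same reason that $g_R$ is.

Say that a query *detects* $R\in\mathcal R$ if $d_g$ and $d_{g,R}$ answer it differently. A query involving exactly one terminal belongs to a single test $\pi$. It detects $R$ only if $g_R(\pi)\ne g(\pi)$, and by the choice of $g$ the number of such $R$ is the smaller of the two counts in Lemma 8. Any other query detects at most one set. So every query detects at most $M$ sets.

Apply $y\mapsto(2\rho)^y$ to the values of all these maps. They remain Rizzi maps, and $R+s$ becomes the only acceptable answer for $d_{g,R}$. Suppose that the algorithm makes at most $T$ queries. Fix its random choices and run it on $d_g$. For all but $TM$ sets $R\in\mathcal R$, the run on $d_{g,R}$ is identical. So with these random choices the algorithm succeeds for at most $TM+1$ sets $R$. Averaging gives $TM+1\ge|\mathcal R|/2$, and (3) yields

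$$T\ge\frac{1.5762^N}{2(N+1)}-1.\qquad\square$$

**Corollary 10.** *Finding a Gomory–Hu tree of an arbitrary Rizzi map with probability at least $1/2$ takes $\Omega(1.576^n)$ queries. Moreover, there is a Rizzi map in which $\{s\}$ is a minimum $s$–$t$ cut, but any set of its values that implies this under Rizzi's axioms has size $\Omega(1.576^n)$.*

*Proof.* A Gomory–Hu tree yields a minimum $s$–$t$ cut after at most $n-1$ more queries. For the second statement take the map $d_g$ above. Any set of fewer than $(|\mathcal R|-1)/M$ queries leaves some nonempty $R$ undetected, and $\{s\}$ is not a minimum $s$–$t$ cut for $d_{g,R}$. □

In a graph, a maximum flow is a short proof that a cut is minimum. Corollary 10 shows that general Rizzi maps have no comparable certificate.

### 3.3 Criteria given by circuits

The problem remains hard when the algorithm can inspect a program for $d$.

**Proposition 11.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves Problem 1 within a factor $2^n$ when the input is a Boolean circuit promised to compute a nonnegative integer Rizzi map.*

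*Proof.* Valiant and Vazirani [19] showed that $\mathrm{NP}=\mathrm{RP}$ if one can find, in randomized polynomial time, the satisfying assignment of any formula that has exactly one. Let $\psi$ be such a formula, with solution $a^*$.

Encode assignments by a binary linear code $E$ of polynomial length $m$ and minimum distance greater than $m/3$. A Reed–Solomon code concatenated with the Hadamard code will do. Put

$$V=\{1,\dots,m\}\times\{0,1\},\qquad R=\{(i,E(a^*)_i):1\le i\le m\},$$

and let $g(A,B,C)=1$ exactly when $|A|>|B|$. We claim that $d_{g,R}$ can be evaluated in polynomial time from $\psi$.

If $|A|\le|B|$, then $g_R(\pi)\ne g(\pi)$ exactly when $R$ contains $C$ and avoids $B$, and here $2|B|+|C|\ge2m$. If $|A|>|B|$, the condition is that $R$ contains $A$ and avoids $C$, and here $2|A|+|C|\ge2m$. In both cases $R$ would have to contain or avoid a known set of at least $2m/3$ elements. This is either impossible or prescribes at least $2m/3$ bits of the codeword. At most one assignment fits those bits, and Gaussian elimination finds it. We then check whether it satisfies $\psi$ and the full condition. The exceptional pair is recognized in the same way, which proves the claim.

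Multiply every value that is at least $\lambda$ by $2^n$. The result is a Rizzi map for which $R+s$ is the only acceptable answer, and $R$ reveals $a^*$. □

### 3.4 Prior Work

When $f$ is submodular, Problem 1 can be solved in polynomial time [10]. Goemans and Soto [7] showed that minimization over a hereditary family stays tractable on all of Rizzi's class. Proposition 9 shows that the constraint of separating two objects does not. Fox and Woodruff [5] recently minimized symmetric submodular functions over all cuts using comparisons only.

Hiding a set behind an oracle is a standard method [12, 18]. Ishii and Makino [11] obtained an exponential lower bound for posimodular functions, another relaxation of symmetric submodularity. In that class even the unconstrained problem is hard. Here the unconstrained problem is easy, and the set has to stay hidden from queries to arbitrary disjoint pairs. The construction of Section 3.1 is what achieves this.

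## 4 A Nearly Matching Upper Bound

Our algorithm keeps a list of candidates and repeatedly removes a guaranteed fraction of it, as in the halving method of learning theory [13]. We begin with two estimates. Let $H_2$ be the binary entropy function, and put

$$\zeta(\alpha)=\log_2\!\big(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\big).$$

This is the capacity of the Z-channel that transmits a $1$ correctly with probability $\alpha$. Mutual information is convex in the transition probabilities of a channel [2], so $\zeta$ is convex.

**Lemma 12.** *Let $1/4\le\alpha\le3/4$. Every integer $e\ge0$ is a sum $i+j$ of nonnegative integers such that, for all integers $L\ge0$,*

$$\binom Li\le256(e+1)\binom ei2^{\zeta(\alpha)L},\qquad \binom Lj\le256(e+1)\binom ei2^{\zeta(1-\alpha)L}.$$

*Proof.* Let $i$ be a mode of the binomial distribution with parameters $e$ and $\alpha$, and let $j=e-i$. Then $|i-\alpha e|\le1$ and $\binom ei\alpha^i(1-\alpha)^j\ge1/(e+1)$. For $\theta=\alpha(1-\alpha)^{(1-\alpha)/\alpha}$ we have

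$$\theta^i=\alpha^i(1-\alpha)^j(1-\alpha)^{(i-\alpha e)/\alpha}\ge\alpha^i(1-\alpha)^j/256 .$$

The first bound now follows from $\binom Li\theta^i\le(1+\theta)^L$. The second is symmetric. □

**Lemma 13.** *For every $q\in[1/6,1/2]$ there is an $\alpha\in[1/2,3/4]$ such that*

1. $q+(1-q)\zeta(\alpha)\le0.678$,
2. $(1-q)H_2(q)+q\,\zeta(1-\alpha)\le0.678$,
3. $(1-q)\,2^{\zeta(1-\alpha)}\le1$.

*Proof.* We have $\zeta(1/4)<0.145$, $\zeta(1/2)<0.322$ and $\zeta(3/4)<0.559$. By convexity, for $\alpha\in[1/2,3/4]$,

$$\zeta(\alpha)\le0.322+0.948(\alpha-\tfrac12),\qquad \zeta(1-\alpha)\le0.322-0.708(\alpha-\tfrac12).$$

Pinsker's inequality gives $H_2(q)\le1-2.88(\frac12-q)^2$, and hence

$$(1-q)H_2(q)\le0.28+2.6q-5.76q^2+2.88q^3.$$

For $q\le1/3$ take $\alpha=7/10$. Then $\zeta(\alpha)\le0.5116$ and $\zeta(1-\alpha)\le0.181$. The expression in item 1 is at most $0.6744$, and item 3 holds because $0.181<\log_2(6/5)$. The expression in item 2 is at most

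$$G_1(q)=0.28+2.781q-5.76q^2+2.88q^3.$$

This cubic is concave on $[1/6,1/3]$, with $G_1(0.32)<0.6745$ and $|G_1'(0.32)|<0.021$. Its tangent at $0.32$ stays below $0.678$ on that interval.

For $q\ge1/3$ take $\alpha=31/30-q$. The resulting bound for item 1 is a convex quadratic in $q$, with values $0.6744$ at $1/3$ and $0.6768$ at $1/2$. Also $\zeta(1-\alpha)\le0.708q-0.055<\log_2(3/2)$, which gives item 3. The expression in item 2 is at most

$$G_2(q)=0.28+2.545q-5.052q^2+2.88q^3.$$

This cubic is concave on $[1/3,1/2]$, with $G_2(0.37)<0.676$ and $|G_2'(0.37)|<0.011$. Its tangent at $0.37$ stays below $0.678$ on that interval. □

Because of ties, Lemma 2 does not show that a set fails to minimize $\varphi$. It shows only that the set is not an inclusion-maximal minimizer, or not an inclusion-minimal one. We therefore let a *candidate* be a pair $(Y,X)$ with $Y\subseteq X\subseteq V$. A candidate may be *discarded* in three situations:

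- $\varphi(X)$ or $\varphi(Y)$ has been queried;
- a test $\pi$ has been found to favor $s$, and $X\in\mathrm{Out}(\pi)$;
- a test $\pi$ has been found to favor $t$, and $Y\in\mathrm{In}(\pi)$.

**Lemma 14.** *There is a bound $K=N^{O(1)}2^{0.678N}$ with the following property. Let $\mathcal P$ be a nonempty family of candidates, all with $|Y|=k$ and $|X|=l$. Then for some $T\ge1$ there are at most $T$ queries after which at least a fraction $T/K$ of $\mathcal P$ may be discarded, whatever the answers.*

*Proof.* Exchanging the terminals replaces $(Y,X)$ by $(V\setminus X,V\setminus Y)$, and reverses the roles of $\mathrm{In}$ and $\mathrm{Out}$. So we may assume that $q=k/N\le1/2$. If $q<1/6$, query $\varphi$ on all $k$-element sets. There are at most $2^{H_2(1/6)N}\le2^{0.678N}$ of them, and all of $\mathcal P$ is discarded. Assume from now on that $q\ge1/6$.

Draw two independent uniform members of $\mathcal P$. Let $X$ be the larger set of the first, and let $Y$ be the smaller set of the second. Put $q_v=\Pr[v\in Y]$. Then $\Pr[v\in X]\ge q_v$, so

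$$\mathbb E|Y\setminus X|\le\sum_v q_v(1-q_v)\le q(1-q)N.$$

By Markov's inequality, $|Y\setminus X|<q(1-q)N+1$ with probability at least $1/(N+1)$. So there is an integer $c<q(1-q)N+1$ with

$$\Pr\big[\,|Y\setminus X|=c\,\big]\ge\delta,\qquad\text{where }\delta=(N+1)^{-2}.$$

*Case 1: $c=0$.* We use dependent random choice [4]. Let $Y_1,\dots,Y_{16}$ be independent copies of $Y$, independent of $X$. By Jensen's inequality, they all lie in $X$ with probability at least $\delta^{16}$. Among any sixteen subsets of $V$, one has at most $N/16$ elements outside the union of the others. By symmetry, with probability at least $\delta^{16}/16$ the set $U=Y_2\cup\dots\cup Y_{16}$ satisfies both $U\subseteq X$ and $|Y_1\setminus U|\le N/16$. Hence there is a fixed set $U$ with

$$\Pr[U\subseteq X]\ge\delta^{16}/16,\qquad \Pr\big[\,|Y\setminus U|\le N/16\,\big]\ge\delta^{16}/16 .$$

If $|U|\ge N/3$, query $\varphi$ on the at most $2^{2N/3}$ supersets of $U$. Otherwise query it on all sets with at most $N/16$ elements outside $U$. There are at most $2^{(1/3+H_2(1/16))N}\le2^{0.678N}$ of these. Either way a fraction $\delta^{16}/16$ of $\mathcal P$ is discarded.

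*Case 2: $c\ge1$.* Put $e=l-k+c$. Choose $\alpha$ by Lemma 13, and write $e=i+j$ as in Lemma 12. Consider all tests with $|C|=c$ and $|A|=k-c+i=l-j$. For such a test let

$$\mu_\pi=\Pr[X\in\mathrm{Out}(\pi)],\qquad \nu_\pi=\Pr[Y\in\mathrm{In}(\pi)].$$

Counting the tests whose family contains a fixed $l$-element or $k$-element set gives

$$\sum_\pi\mu_\pi=\binom{N-l}{c}\binom lj,\qquad \sum_\pi\nu_\pi=\binom kc\binom{N-k}{i}.$$

If $|Y\setminus X|=c$, then $|X\setminus Y|=e$, and at least $\binom ei$ tests have both $X\in\mathrm{Out}(\pi)$ and $Y\in\mathrm{In}(\pi)$. To obtain them, take $C=Y\setminus X$, and let $A$ consist of $X\cap Y$ and any $i$ elements of $X\setminus Y$. By independence, $\sum_\pi\mu_\pi\nu_\pi\ge\delta\binom ei$. Since $\mu\nu\le\min\{\mu,\nu\}(\mu+\nu)$, some test satisfies

$$\min\{\mu_\pi,\nu_\pi\}\ge\frac{\delta\binom ei}{\binom{N-l}{c}\binom lj+\binom kc\binom{N-k}{i}}. \tag{4}$$

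Put $D=256(e+1)\binom ei$. By Lemma 12 and item 1 of Lemma 13,

$$\binom kc\binom{N-k}{i}\le D\,2^{k+\zeta(\alpha)(N-k)}\le D\,2^{0.678N}.$$

For the other term, the binomial theorem and Lemma 12 give

$$\binom{N-l}{c}\binom lj\le D\Big(\frac{1-q}{q}\Big)^{c}(1-q)^{-(N-l)}\,2^{\zeta(1-\alpha)l}.$$

By item 3, the right side does not decrease when $l$ is replaced by $k\le l$. Since $1\le(1-q)/q\le5$ and $c<q(1-q)N+1$, item 2 bounds it by

$$5D\,2^{[(1-q)H_2(q)+q\zeta(1-\alpha)]N}\le5D\,2^{0.678N}.$$

So the right side of (4) is at least $N^{-O(1)}2^{-0.678N}$. Two queries decide this test, and either outcome discards at least that fraction of $\mathcal P$. □

> **Data:** A Rizzi map $d$ and terminals $s,t$
> **Result:** A minimum $s$–$t$ cut
> **for** $0\le k\le l\le N$ **do**
> &emsp;$\mathcal P\leftarrow$ all candidates $(Y,X)$ with $|Y|=k$ and $|X|=l$;
> &emsp;**while** $\mathcal P\neq\emptyset$ **do** make the queries of Lemma 14 and remove the discarded candidates;
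> **end**
> **return** the cheapest $s$–$t$ cut queried;
>
> Algorithm 1: Separation by elimination

**Proposition 15.** *For every Rizzi map, a minimum $s$–$t$ cut and a Gomory–Hu tree can be found deterministically with $O(1.6^n)$ queries, if computation between queries is unrestricted.*

*Proof.* Let $Y^*$ be an inclusion-minimal minimizer of $\varphi$, and let $X^*$ be an inclusion-maximal minimizer containing it. By Lemma 2, no test discards $(Y^*,X^*)$. Algorithm 1 discards every candidate, so it queries $\varphi(Y^*)$ or $\varphi(X^*)$ and returns an optimal cut.

A round with $T$ queries multiplies $|\mathcal P|$ by at most $\exp(-T/K)$, and initially $|\mathcal P|\le3^N$. For each $(k,l)$, the rounds before the last therefore use at most $KN\ln3$ queries, and the last uses at most $K$. The total is $N^{O(1)}2^{0.678N}$. By Proposition 6, a bound of the same form holds for the tree. Finally, $2^{0.678}<1.6$. □

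## 5 Three Clusters

For a Rizzi map $d$, consider the criterion

$$J_k(\{A_1,\dots,A_k\})=\max_{i\ne j}d(A_i,A_j).$$

Queyranne's algorithm minimizes $J_2$ for every $d$. When $d$ is single linkage, $J_k$ is the criterion that is optimized for all $k$ in [15, Section 4.1]. We show that this cannot be repeated for mutual information, the map underlying the MDL criterion. The construction hides one partition into common bases of many matroids. It uses the classical device of changing the rank of a single set [12], and is related to the hardness of packing common bases [1].

In this section $|V|=2m$ with $m\ge2$, and $S=V+z$. Over a sufficiently large finite field, choose $m\times2m$ matrices with columns indexed by $V$ as follows. In $M^0$, every $m$ columns are independent. For each $m$-element set $U\subseteq V$, the matrix $M^U$ has $U$ as its only dependent set of $m$ columns. To obtain it, choose the columns in $U$ generically within a hyperplane, and the other columns generically. The column rank functions of $M^U$ and $M^0$ differ only at $U$.

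Each of these matrices $M$ defines random variables indexed by $S$. Draw a uniform vector $\xi$ indexed by $V$, assign $\xi_v$ to each $v\in V$, and assign $M\xi$ to $z$. With logarithms to the base of the field size, the entropies are

$$H(A)=|A|,\qquad H(A+z)=|A|+\operatorname{rk}_M(V\setminus A)\qquad(A\subseteq V). \tag{5}$$

The *reference instance* consists of independent copies of this construction, one for each matrix $M^U$. Each object receives the tuple of its values. For an $m$-element set $R$, the *instance planted at $\{R,V\setminus R\}$* uses $M^0$ in place of both $M^R$ and $M^{V\setminus R}$.

**Lemma 16.** *The entropy functions of the planted and reference instances differ only at $R+z$ and $(V\setminus R)+z$. In the planted instance, $\{\{z\},R,V\setminus R\}$ is the only 3-clustering whose clusters are pairwise independent.*

*Proof.* Entropy adds over independent copies, so the first statement follows from (5). Write a 3-clustering as $\{Z+z,A,B\}$, with $A$ and $B$ nonempty. By (5), $I(A;B)=0$ and

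$$I(A;Z+z)=\sum_M\big(\operatorname{rk}_M(A\cup B)-\operatorname{rk}_M(B)\big),$$

where the sum runs over the matrices used. The same holds with $A$ and $B$ exchanged. All terms are nonnegative.

The terms for $M^0$ vanish in both sums only if $|A|,|B|\ge m$. Then $Z=\emptyset$ and $|A|=|B|=m$. In that case all terms vanish exactly when neither $M^A$ nor $M^B$ is used, that is, when $\{A,B\}=\{R,V\setminus R\}$. □

**Proposition 17.** *Let $n$ be odd. Suppose that a randomized algorithm, given the entropy oracle of any $n$ finite-valued random variables, returns with probability at least $1/2$ a 3-clustering that minimizes $\max_{i\ne j}I(A_i;A_j)$ within a finite factor. Then it makes $\Omega(2^n/\sqrt n)$ queries.*

*Proof.* Let $n=2m+1$. There are $\frac12\binom{2m}{m}$ planted instances. Each has optimum zero, so by Lemma 16 each has exactly one acceptable answer, and these answers are all different. A query distinguishes at most one planted instance from the reference instance. As in Proposition 9, an algorithm with $T$ queries and fixed random choices succeeds on at most $T+1$ planted instances. Hence $T+1\ge\frac14\binom{2m}{m}$. □

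Since $2^n$ queries reveal the whole entropy function, this bound is tight within a factor $O(\sqrt n)$.

## 6 Conclusions

Monotonicity and consistency guarantee that a Gomory–Hu tree exists. Over the whole class, however, the number of queries needed to find the tree, or even one minimum $s$–$t$ cut, lies between $\Omega(1.576^n)$ and $O(1.6^n)$. The exact $k$-clustering result for single linkage does not extend to mutual information, even for three clusters.

We have not determined the exact base of the exponential. We also leave open the complexity of Problem 1 for maps that satisfy consistency as an equivalence, a class that contains all maps derived from submodular functions.

## References

[1] K. Bérczi and T. Schwarcz. Complexity of packing common bases in matroids. *Mathematical Programming*, 188:1–18, 2021.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

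[3] C. Elbracht, J. Kneip, and M. Teegen. Trees of tangles in abstract separation systems. *Journal of Combinatorial Theory, Series A*, 180, 2021.

[4] Jacob Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38:68–99, 2011.

[5] James Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

[6] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica*, 15:499–513, 1995.

[7] M. X. Goemans and J. A. Soto. Symmetric submodular function minimization under hereditary family constraints. arXiv:1007.2140, 2010.

[8] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9:551–570, 1961.

[9] A. Graur, T. Pollner, V. Ramaswamy, and S. M. Weinberg. New query lower bounds for submodular function minimization. arXiv:1911.06889, 2019.

[10] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.

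[11] T. Ishii and K. Makino. Posimodular function optimization. *Algorithmica*, 84, 2022.

[12] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62:157–180, 1994.

[15] M. Narasimhan and J. Bilmes. Learning graphical models over partial k-trees. Technical Report UWEETR-2006-0001, University of Washington, 2006.

[16] M. Queyranne. Minimizing symmetric submodular functions. *Mathematical Programming*, 82:3–12, 1998.

[17] R. Rizzi. On minimizing symmetric set functions. *Combinatorica*, 20:445–450, 2000.

[18] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.

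[19] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
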